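\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{model}{Model}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bigo}[1]{\mathcal{O}(#1)}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bm}{{\boldsymbol m}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bB}{{\boldsymbol B}}
\newcommand{\bC}{{\boldsymbol C}}
\newcommand{\bE}{{\boldsymbol E}}
\newcommand{\bH}{{\boldsymbol H}}
\newcommand{\bI}{{\boldsymbol I}}
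\newcommand{\bL}{{\boldsymbol L}}
\newcommand{\bP}{{\boldsymbol P}}
\newcommand{\bQ}{{\boldsymbol Q}}
\newcommand{\bT}{{\boldsymbol T}}
\newcommand{\bU}{{\boldsymbol U}}
\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bOmega}{{\boldsymbol\Omega}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}

\title{Crossed Gaussian Markov random fields at almost the cost of their priors, under bounded signal-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed models often combine several effects with temporal, spatial or hierarchical priors. Each prior may be cheap to factorize, and yet a crossed design can make the Cholesky factorization of the posterior precision cubic under every ordering. We show that this extra cost can be avoided, whatever the pattern of the design. Assume that each of the $N$ observations involves a bounded number of parameters, that the ratio of prior variance to noise variance averages at most $R\ge1$, and that this ratio is never more than polynomially large. Let $M$ be $N$ plus the cost of factorizing the prior precision alone, where conditional autoregressions with non-negative weights and a dominant diagonal, on any graph, are charged only for their non-zero entries. We construct a randomized preconditioner with condition number at most $48$, which is built and applied in $\sqrt R\,M^{1+o(1)}$ operations in exact arithmetic. Given the variance parameters, Gaussian posterior means and draws then have the same cost, up to a logarithm of the accuracy. The key step shows that any $n$ sites of a Gaussian Markov random field lie among at most $6n$ sites whose marginal law is, up to a constant, as cheap to factorize as the field. Two reductions show that lowering the exponent of $R$, or charging the prior only for the size of its factor, would give faster solvers for unstructured linear systems.
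\end{abstract}

\section{Introduction}

Generalized linear mixed models (GLMMs) and latent Gaussian models write a linear predictor as a sum of effects. One effect may be exchangeable, a second a time series, and a third a field on a map or a network \citep{rueheld,inla}. Most algorithms for these models repeatedly solve linear systems, or draw Gaussian vectors, with a precision matrix
\begin{equation}\label{eq:Q}
\bQ=\bT+\bV^T\bOmega\bV .
\end{equation}
Here $\bT\in\RR^{p\times p}$ is the prior precision, $\bV\in\RR^{N\times p}$ is a sparse design matrix and $\bOmega$ is a diagonal matrix of weights.

With a single factor, the second term of \eqref{eq:Q} is diagonal and $\bQ$ is as easy to factorize as $\bT$. This fails once factors are crossed. \citet{ppz} observed a cubic Cholesky cost on random designs, even for diagonal $\bT$, and proposed conjugate gradients (CG) instead. Their theory covers independent random intercepts on well-connected designs, and they found that nesting and interactions slow CG down. They also noted that crossing obstructs the fast methods available for nested, temporal and spatial effects.

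This raises a basic question: \emph{must a crossed model cost more than its components cost separately?} We show that it need not, as long as a typical observation is not too informative.

Let $M$ be $N$ plus the number of operations needed to factorize $\bT$ alone. Diagonally dominant blocks of $\bT$ with non-positive off-diagonal entries are charged only for their non-zero entries. Let $R\ge1$ bound the average ratio between the prior variance of a linear predictor and its noise variance. Assume that $\bV$ has boundedly many non-zero entries per row and that $\bT^{-1}\bQ$ has polynomially bounded eigenvalues. Theorem~\ref{thm:main} gives a randomized preconditioner for $\bQ$ with bounded condition number, whose cost in exact arithmetic is
\[
\sqrt R\;M^{1+o(1)} .
\]
The design need not be random, balanced or connected, and it may contain nested factors, interactions and random slopes. The prior may have any sparsity pattern.

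The preconditioner is recursive. For fixed $R$, dividing the weights by $\lambda$ gives a posterior that is well approximated using about $n=N/\lambda$ observations, and the recursion visits this smaller problem about $\sqrt\lambda$ times. The difficulty is that the smaller problem still contains the whole prior. We prove that the prior can be marginalized so that one visit costs about $\sqrt{nM}$. The two square roots cancel, and every scale costs about $\sqrt{NM}\le M$.

Section~\ref{sec:review} collects the tools and Section~\ref{sec:model} defines the model. Section~\ref{sec:chol} proves the cubic lower bound left open by \citet{ppz} and states the marginalization theorem. Section~\ref{sec:main} gives the preconditioner and its complexity, and Section~\ref{sec:glmm} applies it to GLMMs. Earlier work and limitations are discussed in Sections~\ref{sec:existing} and~\ref{sec:discussion}. Proofs are in Appendix~\ref{sec:proofs}.

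\section{Review of sparse Gaussian sampling}\label{sec:review}

We count operations in exact arithmetic, with unit cost for a uniform or Gaussian draw. The problem size $M$ is defined in \eqref{eq:M} and is assumed large. The symbol $M^{o(1)}$ stands for a factor $\exp\{\bigo{\sqrt{\log M\log\log M}}\}$. \emph{With high probability} means with probability at least $1-M^{-c}$, for any constant $c$ chosen in advance. We write $\preceq$ for the Loewner order. An \emph{operator} is a matrix available through a routine that multiplies it by a vector.

\subsection{Cholesky factorization}

Let $\bH\in\RR^{p\times p}$ be positive definite, fix an ordering of its coordinates, and write $\bH=\bL\bL^T$. Let $c(v)$ be the number of potentially non-zero entries in column $v$ of $\bL$, as determined by the graph of $\bH$. Put
\[
n_\bL=\sum_v c(v),\qquad \Cost(\bH)=\sum_v c(v)^2 .
\]
Computing $\bL$ takes a number of operations proportional to $\Cost(\bH)$. After that, a product with $\bH^{-1}$ takes $\bigo{n_\bL}$. The Cauchy--Schwarz inequality gives
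\begin{equation}\label{eq:cs}
n_\bL\le\sqrt{p\,\Cost(\bH)} .
\end{equation}
In \citet[Theorem 1]{ppz} this inequality is a lower bound on the cost. We use it as an upper bound on $n_\bL$.

\subsection{Conjugate gradient}

If $\bz\sim\Nor(\mathbf 0,\bQ)$, then $\bQ^{-1}(\bm+\bz)\sim\Nor(\bQ^{-1}\bm,\bQ^{-1})$, so sampling reduces to a linear system \citep{papandreou}. Suppose that a symmetric operator $\bZ$ satisfies $a\bH^{-1}\preceq\bZ\preceq b\bH^{-1}$. Then CG preconditioned by $\bZ$ reaches relative error $\epsilon$ in the $\bH$-norm after $\bigo{\sqrt{b/a}\log(2/\epsilon)}$ iterations. Inside a recursion it is easier to use iterations that are linear in the right-hand side. We need two standard ones \citep{saad}.

\emph{Richardson iteration.} For $k=\lceil(b/a)\log(1/\delta)\rceil$, the operator $\bY=b^{-1}\sum_{l<k}(\bI-\bZ\bH/b)^l\bZ$ is symmetric and satisfies
\begin{equation}\label{eq:rich}
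(1-\delta)\bH^{-1}\preceq\bY\preceq\bH^{-1}.
\end{equation}
Indeed, $\bH^{1/2}\bY\bH^{1/2}=\bI-(\bI-\bH^{1/2}\bZ\bH^{1/2}/b)^k$. Applying $\bY$ takes at most $k$ products with each of $\bZ$ and $\bH$.

\emph{Chebyshev iteration.} For $0<a<b$ there is an explicit polynomial $f$ of degree $\bigo{\sqrt{b/a}}$ with
\begin{equation}\label{eq:cheb}
|xf(x)-1|\le1/2\qquad\text{for all }x\in[a,b].
\end{equation}

\subsection{Conditional autoregressions}\label{sec:car}

We say that a positive definite matrix is of \emph{CAR type} if its off-diagonal entries are non-positive and its row sums are non-negative. Such a matrix is the Laplacian of a connected weighted graph with the row and column of one extra vertex deleted. Two published results on Laplacians therefore apply. Let $\bH$ be of CAR type with $m\le M^{\bigo1}$ non-zero entries. Each of the following objects can be computed, with high probability, in $m\log^{\bigo1}M$ operations.
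\begin{itemize}
\item[(L1)] A symmetric operator $\bZ$ with $\frac23\bH^{-1}\preceq\bZ\preceq2\bH^{-1}$, which is applied in $m\log^{\bigo1}M$ operations \citep{ks}.
\item[(L2)] For a given set $S$ of coordinates, a matrix $\tilde\bH$ of CAR type with $|S|\log^{\bigo1}M$ non-zero entries and $0.9\,\bH'\preceq\tilde\bH\preceq1.1\,\bH'$. Here $\bH'=((\bH^{-1})_{SS})^{-1}$ is the Schur complement onto $S$ \citep{dkprs}.
\end{itemize}

\section{Crossed effects models with structured priors}\label{sec:model}

\begin{model}\label{mdl}
The vector $\bth\in\RR^p$ has a Gaussian prior with positive definite, block diagonal precision $\bT$. Each block is either of CAR type, or is an arbitrary matrix supplied with an ordering. We call the latter \emph{factorized blocks}. Observation $i$ has linear predictor $\eta_i=\bv_i^T\bth$, where $\bv_i$ has at most $D$ non-zero entries, and a Gaussian likelihood with precision $\omega_i\ge0$.
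\end{model}

The posterior is $\Nor(\bQ^{-1}\bm,\bQ^{-1})$ for a known vector $\bm$, with $\bQ$ as in \eqref{eq:Q}. Blocks usually correspond to factors, but a single block is allowed. Let $W_0$ be the sum of $\Cost$ over the factorized blocks, and let $n_{\mathrm{car}}$ be the number of non-zero entries in the other blocks. The size of the problem is
\begin{equation}\label{eq:M}
M=N+W_0+n_{\mathrm{car}} .
\end{equation}
Note that $p\le M$, and that $M$ does not depend on how the factors are crossed.

A product with $\bQ$ and a draw from $\Nor(\mathbf0,\bQ)$ both take $\bigo M$ operations, because $\bQ$ is a sum of outer products of vectors with $\bigo M$ non-zero entries in total. These vectors are the $\sqrt{\omega_i}\bv_i$, the columns of the Cholesky factors, and one vector for each edge and each vertex of a CAR block.

\subsection{Signal-to-noise assumptions}

Let $\bU=\bV^T\bOmega\bV$, and let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $\bT^{-1}\bU$, with $\mu_r=0$ for $r>p$. We keep $D$ fixed and assume that
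\begin{equation}\label{eq:poly}
\mu_1\le M^{c_0}
\end{equation}
for a known constant $c_0\ge1$. This holds if the ratios $\omega_i\Var(\eta_i)$ are polynomially bounded, since their sum is $\sum_r\mu_r$. It allows very diffuse priors on fixed effects, and intrinsic priors made proper by a polynomially small ridge.

We say that the \emph{signal-to-noise ratio is at most} $R\ge1$ if there is a collection $\mathcal F$ of at most $N^{1/3}$ linear functions of $\bth$ such that, under the prior,
\begin{equation}\label{eq:snr}
\frac1N\sum_{i=1}^N\omega_i\Var(\eta_i\mid\mathcal F)\le R .
\end{equation}
The collection may be empty. It serves to exempt fixed effects and the null spaces of intrinsic priors. The algorithm needs to know neither $\mathcal F$ nor $R$.

For $K$ factors of independent random intercepts with precisions $T_k$, and noise precision $\tau$, the left side of \eqref{eq:snr} is $\sum_k\tau/T_k$ on every design. Thus \eqref{eq:snr} limits the information in one observation. It does not limit the number of observations per level, and the condition number of $\bQ$ may be of order $N$ or more.

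\section{Cholesky factorization of crossed models and of marginals}\label{sec:chol}

We first confirm that factorizing $\bQ$ can be far more expensive than factorizing $\bT$.

\begin{proposition}\label{prop:cubic}
Consider a random-intercept model with $K\ge2$ factors of $G$ levels each, independent of one another under the prior. Suppose that each of the $G^K$ cells is observed independently with probability $\pi$, with positive weight, and that $\pi G^{K-1}\ge20$. With probability tending to one as $G\to\infty$, every ordering has $\Cost(\bQ)\ge G^3/192$.
\end{proposition}

This covers the three random designs simulated in \citet[Section 4]{ppz}. The proof is a separator argument in the manner of \citet{lrt}.

We now turn to the prior. A subsample of the data touches only a set $S$ of coordinates, and we would like to integrate out the others. Doing so directly destroys sparsity: the leaves of a star have a dense marginal precision. The next result shows that it is always enough to keep a few more coordinates.

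\begin{theorem}[Marginals of a sparse field]\label{thm:marg}
Let $\bH\in\RR^{p\times p}$ be positive definite, with a given ordering. Let $S$ be a non-empty set of coordinates and let $|S|\le n\le p$. In $\bigo{\Cost(\bH)\,p/n}$ operations one can compute a set $S'\supseteq S$, the marginal precision $\bH'=((\bH^{-1})_{S'S'})^{-1}$ and an ordering of $S'$ such that
\[
|S'|\le6n,\qquad \Cost(\bH')\le434\,\Cost(\bH).
\]
\end{theorem}

The theorem lowers the dimension while keeping the factorization cost. By \eqref{eq:cs}, the factor of $\bH'$ then has $\bigo{\sqrt{n\Cost(\bH)}}$ entries. Applying the theorem in stages replaces the factor $p/n$ in its running time by $M^{o(1)}$.

\begin{corollary}\label{cor:restrict}
Under Model~\ref{mdl}, let $S$ be any non-empty set of coordinates. With high probability, one can build in $M^{1+o(1)}$ operations a symmetric operator $\bSigma_S$ with
\[
\tfrac12(\bT^{-1})_{SS}\preceq\bSigma_S\preceq2(\bT^{-1})_{SS},
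\]
which is applied in $M^{o(1)}\big(|S|+\sqrt{|S|W_0}\big)$ operations.
\end{corollary}

We write $\bSigma$ for this operator when $S$ contains all coordinates. It is applied in $M^{1+o(1)}$ operations.

\section{Spectral analysis and a recursive preconditioner}\label{sec:main}

\subsection{Notation}

Set $\gamma=\exp\sqrt{\log M\log\log M}$, $J=\lceil c_0\log M/\log\gamma\rceil$ and $\lambda_j=\gamma^j$, so that $\lambda_J\ge\mu_1$. Define the tempered precision and its effective degrees of freedom by
\[
\bQ(\lambda)=\bT+\bU/\lambda,\qquad d(\lambda)=\sum_r\frac{\mu_r}{\mu_r+\lambda}.
\]
For $j=J-1,\dots,0$ we shall draw a \emph{batch} $\bB_j$, which is a matrix made of rescaled rows of $\bV$. Let $\bX_j$ stack $\bB_j,\dots,\bB_{J-1}$, let $n_j$ be its number of rows, and put
\[
\bQ_j=\bT+\bX_j^T\bX_j,\qquad \bA_j=\bI+\bX_j\bT^{-1}\bX_j^T .
\]
These are the posterior precision given the batches and the marginal covariance of the batches. The matrix $\bX_J$ is empty, so $\bQ_J=\bT$. We aim for symmetric operators $\bZ_j$ and $\bP_j$ with
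\begin{align}
\tfrac16\bA_j^{-1}&\preceq\bZ_j\preceq3\bA_j^{-1},\label{eq:Z}\\
\tfrac16\bQ(\lambda_j)^{-1}&\preceq\bP_j\preceq8\bQ(\lambda_j)^{-1}.\label{eq:P}
\end{align}
Since $\bT\preceq\bQ(\lambda_J)\preceq2\bT$, the choice $\bP_J=\bSigma$ satisfies \eqref{eq:P}.

\subsection{Tempered subsamples}

Call $\bB_j$ \emph{good} if it has at most $C_1\gamma J^2(1+d(\lambda_j))\log M$ rows, for a suitable constant $C_1$, and
\begin{equation}\label{eq:good}
-\frac{\bQ(\lambda_j)}{2J}\preceq\bB_j^T\bB_j-\frac{\bU}{\lambda_j}\preceq\frac{\bQ(\lambda_j)}{2J}.
\end{equation}
A good batch is obtained by selecting observations in proportion to the posterior variance of their linear predictors at the previous temperature.

\begin{lemma}\label{lem:batch}
Given $\bP_{j+1}$ satisfying \eqref{eq:P}, one can draw a batch $\bB_j$ with at most $N$ rows that is good with high probability. This takes $\bigo{\log M}$ products with $\bP_{j+1}$ and $\bigo{M\log M}$ further operations.
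\end{lemma}

\subsection{The recursion}

The Schur complement of $\bA_{j+1}$ in $\bA_j$ is the predictive covariance of the new batch given the earlier ones. For good batches its condition number is $\bigo\gamma$. A system in $\bA_j$ therefore reduces to about $\sqrt\gamma$ systems in $\bA_{j+1}$.

\begin{lemma}\label{lem:rec}
Suppose that $\bB_j,\dots,\bB_{J-1}$ are good, and that $\tilde\bA_j$ is a symmetric operator with $\frac12\bA_j\preceq\tilde\bA_j\preceq2\bA_j$.
\begin{itemize}
\item[(a)] From $\bZ_{j+1}$ satisfying \eqref{eq:Z} one obtains $\bZ_j$ satisfying \eqref{eq:Z}. It is applied through $\bigo{\sqrt\gamma\log M}$ products with $\bZ_{j+1}$ and $\tilde\bA_j$.
\item[(b)] From $\bZ_j$ satisfying \eqref{eq:Z} one obtains $\bP_j$ satisfying \eqref{eq:P}. It is applied through $\bigo{\log M}$ products with $\bZ_j$, $\bSigma$, $\bX_j$ and $\bX_j^T$.
\end{itemize}
\end{lemma}

The constants are the same at every level, so approximation errors do not accumulate. Algorithm~\ref{alg} assembles the steps. It takes a parameter $W$ with $\max(1,W_0)\le W\le8M$, and uses $\Lambda=C_2\gamma J^3\log^2M$ for a large constant $C_2$.

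\begin{algorithm}[ht]
\caption{Construction of the preconditioner}\label{alg}
Set $\bP_J=\bSigma$. For $j=J-1,\dots,0$:
\begin{enumerate}
\item Draw $\bB_j$ by Lemma~\ref{lem:batch}.
\item Let $S$ index the non-zero columns of $\bX_j$, and let $\bX_{j,S}$ consist of those columns. Build $\bSigma_S$ by Corollary~\ref{cor:restrict}, and define the operator $\tilde\bA_j=\bI+\bX_{j,S}\bSigma_S\bX_{j,S}^T$.
\item If $n_j\le\Lambda W^{1/3}$, compute $\bZ_j=\tilde\bA_j^{-1}$ as a dense matrix. Otherwise define $\bZ_j$ by Lemma~\ref{lem:rec}(a).
\item Define $\bP_j$ by Lemma~\ref{lem:rec}(b).
\end{enumerate}
Return $\bP=\bP_0$.
\end{algorithm}

\subsection{Complexity}

The cost depends on the design only through the decay of the eigenvalues $\mu_r$. As with the effective condition number used by \citet{ppz}, outlying eigenvalues can be discarded. Here there may be $W^{1/3}$ of them.

\begin{theorem}\label{thm:spec}
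Consider Model~\ref{mdl} under \eqref{eq:poly}. Let $\max(1,W_0)\le W\le8M$ and
\[
\Gamma=\max_{r>W^{1/3}}\sqrt{\mu_r}\,\big(r+\sqrt{rW}\big).
\]
With high probability, Algorithm~\ref{alg} takes $(M+\Gamma)M^{o(1)}$ operations and returns a symmetric operator $\bP$, applied at the same cost, with $\frac16\bQ^{-1}\preceq\bP\preceq8\bQ^{-1}$.
\end{theorem}

Assumption \eqref{eq:snr} gives $\mu_r=\bigo{RN/r}$ beyond the outliers. This is exactly the decay that makes $\Gamma$ linear in $M$.

\begin{theorem}[Main result]\label{thm:main}
Consider Model~\ref{mdl} under \eqref{eq:poly}, with signal-to-noise ratio at most $R$. With high probability, one can build a preconditioner for $\bQ$ with condition number at most $48$, whose construction and application each take $\sqrt R\,M^{1+o(1)}$ operations. On this event, for every $\epsilon\in(0,1)$, each of the following tasks takes
\[
\sqrt R\;M^{1+o(1)}\log(2/\epsilon)
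\]
operations:
\begin{itemize}
\item[(i)] solving $\bQ\bth=\bb$ to relative error $\epsilon$ in the $\bQ$-norm;
\item[(ii)] drawing a vector whose law is within total variation distance $\epsilon$ of $\Nor(\bQ^{-1}\bm,\bQ^{-1})$, provided that $\bm^T\bQ^{-1}\bm\le M^{c_0}$.
\end{itemize}
\end{theorem}

\subsection{The role of the assumptions}

The next result shows that three factors with weak priors can encode sparse systems that have no mixed-model structure.

\begin{proposition}\label{prop:three}
Let $\bC\in\{-1,0,1\}^{n\times n}$ have at most three non-zero entries in each row and column, and let $0<t\le1$. In $\bigo n$ operations one can build a three-factor random-intercept model with $N=6n$, $\bOmega=\bI$ and $\bT=t\bI$, and a matrix $\bE$ with $2n$ non-zero entries, such that
\[
\tfrac13(t\bI+\bC^T\bC)^{-1}\preceq\bE^T\bQ^{-1}\bE\preceq7(t\bI+\bC^T\bC)^{-1}.
\]
\end{proposition}

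This model has signal-to-noise ratio at most $4/t$. Suppose that Theorem~\ref{thm:main} held with $R^\alpha$ in place of $\sqrt R$. Then every system in $t\bI+\bC^T\bC$ with $1/t$ polynomial in $n$ could be solved in $t^{-\alpha}n^{1+o(1)}$ operations. CG achieves $\alpha=1/2$, and we know of no algorithm that achieves a smaller exponent for all $t$.

One may also ask whether the cost $W_0$ can be replaced by the size $n_\bL$ when the factor of the prior is supplied for free.

\begin{example}
Let $\bC\in\RR^{n\times n}$ be any matrix whose rows have norm at most one. Take $\ba\sim\Nor(\mathbf0,\bI)$ and $\bb\mid\ba\sim\Nor(\bC\ba,\bI/n)$, and observe each coordinate of $\bb$ with unit noise $n$ times. In the order $(\bb,\ba)$, the prior precision has the factor
\[
\bL=\begin{pmatrix}\sqrt n\,\bI&\mathbf0\\-\sqrt n\,\bC^T&\bI\end{pmatrix}.
\]
Thus $N+n_\bL=\bigo{n^2}$, and \eqref{eq:snr} holds with $R=2$. The block of $\bQ^{-1}$ corresponding to $\ba$ is $(\bI+\frac n2\bC^T\bC)^{-1}$. A bound of $(N+n_\bL)^{1+o(1)}$ would therefore solve all these dense ridge regressions in $n^{2+o(1)}$ operations, which to our knowledge is open.
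\end{example}

\section{Application to Generalized Linear Mixed Models}\label{sec:glmm}

Table~\ref{tbl} lists what some common priors contribute to $M$. Take a fixed number of such terms, with bounded prior variances, covariates and weights, and cross them in any way. Then $R$ is bounded, and Theorem~\ref{thm:main} says that their contributions simply add, up to the factor $M^{o(1)}$. An interaction enters as one more term, and a random slope changes only the values of the non-zero entries of $\bV$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Prior on $G$ levels & Contribution to $M$\\\hline\hline
Independent effects of bounded dimension & $\bigo G$\\
Autoregression or state-space model of bounded order & $\bigo G$\\
Markov model on a tree with $G$ nodes & $\bigo G$\\
Precision with bandwidth $b$ & $\bigo{Gb^2}$\\
Local field on a square lattice \citep{george} & $\bigo{G^{3/2}}$\\
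CAR type, on any graph with $m$ edges & $\bigo{G+m}$\\\hline
\end{tabular}
\caption{Contribution of one term to the problem size \eqref{eq:M}.}\label{tbl}
\end{table}

For binomial responses with $N_i$ trials, the Gibbs sampler of \citet{polya} draws $\bth$ from a Gaussian law with precision \eqref{eq:Q}. Its P\'olya--Gamma weights have conditional mean at most $N_i/4$ for every value of $\bth$. The left side of \eqref{eq:snr} therefore has mean at most $\max_iN_i\Var(\eta_i\mid\mathcal F)/4$, at the current variance parameters and whatever the data. The weights in a Newton step for the posterior mode are also at most $N_i/4$.

Two extensions weaken \eqref{eq:snr}. The first covers first-order random walks and intrinsic autoregressions with fixed precision parameters, whose marginal variances can grow with the number of levels.

\begin{corollary}\label{cor:intrinsic}
Consider Model~\ref{mdl} under \eqref{eq:poly}, with a fixed number of blocks, all of CAR type. Suppose that each block dominates, in the Loewner order, either $t\bI$ or $t$ times the Laplacian of a connected unweighted graph on its levels. Suppose also that $|V_{ig}|\le1$ and $\omega_i\le\tau$. Then the conclusions of Theorem~\ref{thm:main} hold with $1+\tau/t$ in place of $R$.
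\end{corollary}

The second exempts one factor from all variance assumptions. That factor may consist of nearly flat individual effects. It may also be a whole nested hierarchy of intercepts, whose precision is of CAR type in the centered parametrization.

\begin{corollary}\label{cor:exempt}
In Model~\ref{mdl}, let $\bth=(\ba,\bth')$, where $\ba$ is a block of CAR type and $\eta_i=a_{g(i)}+(\bv_i')^T\bth'$. Suppose that the model with $\ba$ removed satisfies \eqref{eq:snr} and \eqref{eq:poly}, with $M$ the size of the full model. Then the conclusions of Theorem~\ref{thm:main} hold for the full model, with $48$ replaced by another absolute constant.
\end{corollary}

\section{Comparison with existing works}\label{sec:existing}

Linear-cost results for crossed effects have been obtained for backfitting \citep{ghosh}, collapsed Gibbs sampling \citep{psz} and CG \citep{ppz}; see also \citet{kundig}. They concern independent effects, under conditions of balance, randomness or connectivity on the design.

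Two special cases of our problem follow from general algorithms, and we do not claim them. First, with only two random-intercept factors of CAR type, changing the sign of one factor makes $\bQ$ itself of CAR type, so Laplacian solvers apply \citep{st}. Second, if $\bT$ is diagonal and $\mathcal F$ is empty, randomized dual coordinate descent converges in $\bigo{RN}$ steps of constant cost per digit \citep{ll,sdca}. The first argument fails with a third crossed factor. The second needs each step to touch few coordinates, which fails for a general correlated prior.

For general $\bT$, the closest method is CG preconditioned by the prior \citep{nishimura}. Under \eqref{eq:snr}, the eigenvalue-counting argument of \citet{woo} bounds its number of iterations by $\bigo{(RN)^{1/3}}$, up to a logarithm. For three crossed CAR factors with $N$ proportional to $M$ and $R$ bounded, that gives a cost of about $M^{4/3}$, against $M^{1+o(1)}$ here.

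Several parts of the construction are borrowed. Recursive Chebyshev preconditioning that alternates sampling and elimination is due to \citet{st} and \citet{kmp}, for whom a spanning tree plays the role of $\bT$. \citet{ds} use chains of increasingly regularized problems for dense systems. Lemma~\ref{lem:batch} is ridge leverage score sampling \citep{alaoui} along a regularization path \citep{kapralov,rudi}, with scores estimated as in \citet{ss}. The tree partition behind Theorem~\ref{thm:marg} is a standard device \citep{frederickson}. Proposition~\ref{prop:three} uses the doubling of \citet{gremban} and follows the spirit of \citet{kz}. To our knowledge, the marginalization theorem and the resulting complexity bounds for arbitrary sparse priors are new.

\section{Discussion}\label{sec:discussion}

At bounded signal-to-noise ratio, and under \eqref{eq:poly}, the Gaussian computations of a mixed model cost almost no more than reading the data and factorizing the priors. The cubic cost in Proposition~\ref{prop:cubic} is then a cost of exact factorization, which the sampling problem itself does not have.

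The result is asymptotic. The factor $M^{o(1)}$ is large as derived, rounding errors are not analyzed, and we report no experiments. It also concerns a single Gaussian update at given variance parameters. It does not bound the mixing time of a surrounding Gibbs sampler. Nor does it provide $\log\det\bQ$; see \citet{liyang} for recent progress on that problem for Laplacians.

Two questions remain. The first is whether $M^{o(1)}$ can be replaced by a power of $\log M$ for all priors. Our two square roots cancel exactly, so this would require a recursion with almost no loss per level. The second is whether two factors can be exempted from \eqref{eq:snr} in the presence of further terms. Corollary~\ref{cor:exempt} allows one, and Proposition~\ref{prop:three} is an obstacle to three.

\begin{thebibliography}{99}\small

\bibitem[Alaoui and Mahoney(2015)]{alaoui}
Alaoui, A. and Mahoney, M.~W. (2015). Fast randomized kernel ridge regression with statistical guarantees. \emph{Advances in Neural Information Processing Systems}, 28.

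\bibitem[Derezi\'nski and Sidford(2025)]{ds}
Derezi\'nski, M. and Sidford, A. (2025). Approaching optimality for solving dense linear systems with low-rank structure. arXiv preprint.

\bibitem[Durfee et~al.(2017)]{dkprs}
Durfee, D., Kyng, R., Peebles, J., Rao, A.~B., and Sachdeva, S. (2017). Sampling random spanning trees faster than matrix multiplication. \emph{Proceedings of STOC}.

\bibitem[Frederickson(1985)]{frederickson}
Frederickson, G.~N. (1985). Data structures for on-line updating of minimum spanning trees, with applications. \emph{SIAM Journal on Computing}, 14.

\bibitem[George(1973)]{george}
George, A. (1973). Nested dissection of a regular finite element mesh. \emph{SIAM Journal on Numerical Analysis}, 10.

\bibitem[Ghosh et~al.(2022)]{ghosh}
Ghosh, S., Hastie, T., and Owen, A.~B. (2022). Backfitting for large scale crossed random effects regressions. \emph{The Annals of Statistics}, 50.

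\bibitem[Gremban(1996)]{gremban}
Gremban, K.~D. (1996). \emph{Combinatorial preconditioners for sparse, symmetric, diagonally dominant linear systems}. PhD thesis, Carnegie Mellon University.

\bibitem[Kapralov et~al.(2014)]{kapralov}
Kapralov, M., Lee, Y.~T., Musco, C., Musco, C., and Sidford, A. (2014). Single pass spectral sparsification in dynamic streams. \emph{Proceedings of FOCS}.

\bibitem[Koutis et~al.(2010)]{kmp}
Koutis, I., Miller, G.~L., and Peng, R. (2010). Approaching optimality for solving SDD linear systems. \emph{Proceedings of FOCS}.

\bibitem[K\"undig and Sigrist(2025)]{kundig}
K\"undig, P. and Sigrist, F. (2025). Scalable Krylov subspace methods for generalized mixed-effects models with crossed random effects. arXiv:2505.09552.

\bibitem[Kyng and Sachdeva(2016)]{ks}
Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. \emph{Proceedings of FOCS}.

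\bibitem[Kyng and Zhang(2017)]{kz}
Kyng, R. and Zhang, P. (2017). Hardness results for structured linear systems. \emph{Proceedings of FOCS}.

\bibitem[Leventhal and Lewis(2010)]{ll}
Leventhal, D. and Lewis, A.~S. (2010). Randomized methods for linear constraints: convergence rates and conditioning. \emph{Mathematics of Operations Research}, 35.

\bibitem[Li and Yang(2026)]{liyang}
Li, R.-H. and Yang, Y. (2026). An $m+n^{3/2}$ algorithm for counting spanning trees by $\ell_1$-regularized resistance. arXiv:2609.03574.

\bibitem[Lipton et~al.(1979)]{lrt}
Lipton, R.~J., Rose, D.~J., and Tarjan, R.~E. (1979). Generalized nested dissection. \emph{SIAM Journal on Numerical Analysis}, 16.

\bibitem[Liu(1990)]{liu}
Liu, J. W.~H. (1990). The role of elimination trees in sparse factorization. \emph{SIAM Journal on Matrix Analysis and Applications}, 11.

\bibitem[Nishimura and Suchard(2023)]{nishimura}
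Nishimura, A. and Suchard, M.~A. (2023). Prior-preconditioned conjugate gradient method for accelerated Gibbs sampling in ``large $n$, large $p$'' Bayesian sparse regression. \emph{Journal of the American Statistical Association}, 118.

\bibitem[Pandolfi et~al.(2024)]{ppz}
Pandolfi, A., Papaspiliopoulos, O., and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729.

\bibitem[Papandreou and Yuille(2010)]{papandreou}
Papandreou, G. and Yuille, A.~L. (2010). Gaussian sampling by local perturbations. \emph{Advances in Neural Information Processing Systems}, 23.

\bibitem[Papaspiliopoulos et~al.(2023)]{psz}
Papaspiliopoulos, O., Stumpf-F\'etizon, T., and Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. \emph{Electronic Journal of Statistics}, 17.

\bibitem[Polson et~al.(2013)]{polya}
Polson, N.~G., Scott, J.~G., and Windle, J. (2013). Bayesian inference for logistic models using P\'olya--Gamma latent variables. \emph{Journal of the American Statistical Association}, 108.

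\bibitem[Rudi et~al.(2018)]{rudi}
Rudi, A., Calandriello, D., Carratino, L., and Rosasco, L. (2018). On fast leverage score sampling and optimal learning. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Rue and Held(2005)]{rueheld}
Rue, H. and Held, L. (2005). \emph{Gaussian Markov Random Fields: Theory and Applications}. Chapman \& Hall.

\bibitem[Rue et~al.(2009)]{inla}
Rue, H., Martino, S., and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{Journal of the Royal Statistical Society B}, 71.

\bibitem[Saad(2003)]{saad}
Saad, Y. (2003). \emph{Iterative Methods for Sparse Linear Systems}. SIAM, second edition.

\bibitem[Shalev-Shwartz and Zhang(2013)]{sdca}
Shalev-Shwartz, S. and Zhang, T. (2013). Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14.

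\bibitem[Spielman and Srivastava(2011)]{ss}
Spielman, D.~A. and Srivastava, N. (2011). Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40.

\bibitem[Spielman and Teng(2014)]{st}
Spielman, D.~A. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM Journal on Matrix Analysis and Applications}, 35.

\bibitem[Spielman and Woo(2009)]{woo}
Spielman, D.~A. and Woo, J. (2009). A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Results of Section~\ref{sec:chol}}

We recall the elimination forest of an ordered graph \citep{liu}. Let $Z(v)$ be the connected component of $v$ in the subgraph induced by $v$ and the earlier vertices. The \emph{bag} $\cB(v)$ consists of $v$ and the later vertices adjacent to $Z(v)$. It is the pattern of column $v$ of the Cholesky factor, so $c(v)=|\cB(v)|$. The \emph{parent} of $v$ is the first vertex of $\cB(v)\setminus\{v\}$, if there is one. Each vertex counts as its own ancestor and descendant.

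If $a$ is the parent of $v$, then $Z(v)\subseteq Z(a)$, and hence $\cB(v)\setminus\{v\}\subseteq\cB(a)$. This has three consequences.
\begin{itemize}
\item[(E1)] Every $a\in\cB(v)$ is an ancestor of $v$ and lies in the bag of each vertex on the tree path from $v$ to $a$. In particular, $\cB(a)$ contains all elements of $\cB(v)$ from $a$ onwards.
\item[(E2)] If an edge joins a descendant $v$ of $z$ to a vertex $a$ that does not descend from $z$, then $a\in\cB(z)\setminus\{z\}$. Indeed, one endpoint is in the bag of the other, and $v\in\cB(a)$ would make $a$ a descendant of $z$. So $a\in\cB(v)$, and $z$ is on the path from $v$ to $a$.
\item[(E3)] The last vertex of a connected set is an ancestor of all its elements. This follows from (E2).
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:cubic}]
Fix $\lceil G/4\rceil$ levels of the first factor and as many of the second. The probability that no observation joins the two sets is at most $\exp(-\pi G^K/16)\le e^{-1.25G}$. For large $G$ there are at most $\binom{G}{\lceil G/4\rceil}^2\le e^{1.13G}$ choices. So, with probability tending to one, every such pair of sets is joined by an edge in the graph of $\bQ$.

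On this event, suppose that some ordering has all bags of size at most $G/4$. Call a vertex large if more than $G/2$ levels of the first factor descend from it. If there is a large vertex, take one with no large child and delete its bag. By (E2), each component of the remaining graph has at most $G/2$ levels of the first factor. At least $3G/4$ levels of each factor remain.

Some union of components has between $G/4$ and $G/2$ levels of the first factor: either a single component does, or we add components until the total reaches $G/4$. The other components together also have at least $G/4$ such levels. One of the two groups has at least $3G/8$ levels of the second factor, and no edge joins the groups. This is a contradiction.

Hence some bag has size $b>G/4$. By (E1), its elements have column counts at least $b,b-1,\dots,1$. Therefore $\Cost(\bQ)\ge b^3/3\ge G^3/192$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marg}]
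Write $W=\Cost(\bH)\ge p$ and $w=\lceil\sqrt{W/n}\rceil$, so that $w^2\le4W/n$. Call $v$ \emph{light} if $c(v)\le w$. Mark the vertices of $S$ and those that are not light. At most $n+W/w^2\le2n$ vertices are marked. Every bag has at most $w$ light elements, because by (E1) they all lie in the bag of the first one.

\emph{1. Partition of the forest.} Visit the vertices in order. Put $v$ in $\cX_0$ if it has at least $w$ marked descendants that do not descend from a vertex already in $\cX_0$. Then $|\cX_0|\le2n/w$. Let $\cX$ consist of $\cX_0$ and of the vertices having two or more children whose subtrees meet $\cX_0$. Then $|\cX|\le2|\cX_0|\le4n/w$.

Call the components of the forest with $\cX$ removed \emph{cells}. A cell has fewer than $w$ marked vertices, since its top vertex is not in $\cX_0$. Also, at most one vertex of $\cX$ has its parent in a given cell. If there were two, neither would descend from the other, because the cell is connected. Their lowest common ancestor would then lie both in the cell and in $\cX$. When such a vertex exists, we call it the \emph{foot} of the cell.

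\emph{2. Choice of $S'$.} Let $S'$ consist of the marked vertices and of the bags $\cB(x)$, $x\in\cX$. Unmarked vertices are light, so
\[
|S'|\le2n+w|\cX|\le6n.
\]
An unmarked vertex of $S'$ in a given cell lies in the bag of some $x\in\cX$ below that cell. By (E1), it lies in the bag of the foot. Hence each cell contains at most $2w$ vertices of $S'$.

\emph{3. The new ordering.} Call the cells and the singletons of $\cX$ \emph{parts}, and order the parts by the old position of their top vertices. Place the vertices outside $S'$ first, in their old order. Then place $S'$ part by part, sorting each part by increasing $c(v)$. We claim that the new column counts satisfy
\begin{equation}\label{eq:count}
c'(v)\le c(v)+3w\qquad\text{for every }v.
\end{equation}
In what follows, bags and ancestry refer to the old ordering.

Let $Z'$ be the set $Z(v)$ for the new ordering, let $z$ be its last vertex in the old ordering, and let $t$ be the top of the part containing $v$. Either $t$ is a root, or $t\in\cX$, or the parent of $t$ is in $\cX$. In each case $\cB(t)\setminus\{t\}$ consists of vertices of $S'$ in later parts, so it does not meet $Z'$. By (E2), all of $Z'$ descends from $t$. By (E3), $z$ lies on the tree path from $v$ to $t$, and hence in the same part as $v$.

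The vertex $z$ does not follow $v$ in the new ordering. So either $z\notin S'$ and $z$ is light, or both $z$ and $v$ are in $S'$ and $c(z)\le c(v)$. By (E2), at most $c(z)-1\le\max(w,c(v))-1$ neighbours of $Z'$ fail to descend from $z$.

Now let $a$ be a neighbour of $Z'$ that descends from $z$ and follows $v$ in the new ordering. We show that $a$ lies in $S'$ and in the part of $v$. There are at most $2w$ such vertices, so this proves \eqref{eq:count}.
\begin{itemize}
\item If $v\in S'$, then $a\in S'$. Descendants of $z$ outside the part of $v$ belong to earlier parts, so $a$ is not one of them.
\item If $v\notin S'$, then $Z'$ does not meet $S'$ and $z=v$. Since $a$ precedes $v$ in the old ordering and follows it in the new one, $a\in S'$. Suppose that $a$ is outside the cell of $v$. Then $a$ descends from the foot $b$ of that cell, while $v$ does not. By (E2), a path from $v$ to $a$ through $Z'$ contains a vertex of $Z'$ that lies in $\cB(b)\subseteq S'$. This is impossible.
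\end{itemize}

\emph{4. Cost.} In the new ordering, the trailing block of the Cholesky factor is the factor of $\bH'$. By \eqref{eq:count},
\[
\Cost(\bH')\le\sum_{v\in S'}\big(2c(v)^2+18w^2\big)\le2W+18\cdot\frac{4W}n\cdot6n=434\,W .
\]
The same sum over all vertices is $\bigo{Wp/n}$, which bounds the cost of computing the new factor and $\bH'$. The bags, the forest and the new ordering are found in $\bigo W$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:restrict}]
The factorized blocks and the CAR blocks can be treated separately, each group as one matrix. For the CAR blocks, apply (L2), then apply (L1) to the result, and then use \eqref{eq:rich} with $\delta=0.1$.

For the factorized blocks, let $\beta=\exp\sqrt{\log M}$. While the current dimension $p'$ exceeds $6|S|$, apply Theorem~\ref{thm:marg} with $n=\max\{|S|,p'/(6\beta)\}$. The new dimension is at most $\max\{6|S|,p'/\beta\}$, so there are at most $1+\sqrt{\log M}$ rounds. The factorization cost therefore stays below $434^{1+\sqrt{\log M}}W_0=M^{o(1)}W_0$, and each round takes $\bigo\beta$ times that many operations.

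The final matrix is the exact marginal precision of at most $6|S|$ coordinates that include $S$. By \eqref{eq:cs}, its factor has $M^{o(1)}\sqrt{|S|W_0}$ entries. To multiply a vector by $(\bT^{-1})_{SS}$, pad it with zeros, perform two triangular solves and restrict the result to $S$.
\end{proof}

\subsection{Results of Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
Put $\bx_i=\sqrt{\omega_i}\bv_i$, discarding any zero vectors, and $u_i=\bx_i^T\bQ(\lambda_{j+1})^{-1}\bx_i$. Then
\[
\sum_iu_i=\lambda_{j+1}d(\lambda_{j+1})\le\gamma\lambda_jd(\lambda_j).
\]
Let $\bz\sim\Nor(\mathbf0,\bQ(\lambda_{j+1}))$. By \eqref{eq:P}, the matrix $\bQ(\lambda_{j+1})^{1/2}\bP_{j+1}\bQ(\lambda_{j+1})^{1/2}$ has its spectrum in $[1/6,8]$. So $\bx_i^T\bP_{j+1}\bz$ is a centered Gaussian variable with variance in $[u_i/36,64u_i]$. Average its square over $\bigo{\log M}$ independent draws and multiply by $72$. By chi-square concentration, the resulting estimates satisfy $u_i\le\hat u_i\le10^4u_i$ for all $i$, with high probability.

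Let $b=1/(CJ^2\log M)$ for a large constant $C$, and set $\pi_i=\min\{1,\hat u_i/(b\lambda_j)\}$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$, and include the row $\bx_i^T/\sqrt{\lambda_j\pi_i}$ in $\bB_j$ when $\xi_i=1$. The expected number of rows is $\bigo{\gamma d(\lambda_j)/b}$, so the bound on the size follows from the Chernoff inequality.

Let $\by_i=\lambda_j^{-1/2}\bQ(\lambda_j)^{-1/2}\bx_i$. Then $\sum_i\by_i\by_i^T\preceq\bI$, and $\|\by_i\|^2\le u_i/\lambda_j$ because $\bQ(\lambda_j)\succeq\bQ(\lambda_{j+1})$. The matrices $(\xi_i/\pi_i-1)\by_i\by_i^T$ are independent and centered. They vanish when $\pi_i=1$ and otherwise have norm at most $b$. The sum of their second moments is at most $b\bI$. By the matrix Bernstein inequality \citep[Theorem 1.4]{tropp}, their sum has norm greater than $x$ with probability at most
\[
2p\exp\{-x^2/(2b+2bx/3)\}.
\]
Taking $x=1/(2J)$ gives \eqref{eq:good} with high probability.
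\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
By \eqref{eq:good}, $\bQ_j\succeq\bT+\bB_j^T\bB_j\succeq\frac12\bQ(\lambda_j)$. Since $\gamma\ge2$, we also have
\[
\bQ_j\preceq\bT+\sum_{l=j}^{J-1}\Big(\frac{\bU}{\lambda_l}+\frac{\bQ(\lambda_l)}{2J}\Big)\preceq3\bQ(\lambda_j).
\]
The same bounds hold at level $j+1$, including when $j+1=J$. Therefore
\begin{equation}\label{eq:chain}
\tfrac12\bQ(\lambda_j)\preceq\bQ_j\preceq3\bQ(\lambda_j)\preceq6\gamma\,\bQ_{j+1},\qquad \|\bA_j\|\le3(1+\mu_1)\le6M^{c_0}.
\end{equation}
The bound on $\|\bA_j\|$ holds because this norm is the largest eigenvalue of $\bT^{-1}\bQ_j$. By the Woodbury identity, the Schur complement of $\bA_{j+1}$ in $\bA_j$ is $\bI+\bB_j\bQ_{j+1}^{-1}\bB_j^T$. Since $\bB_j^T\bB_j\preceq\bQ_j\preceq6\gamma\bQ_{j+1}$, its spectrum lies in $[1,1+6\gamma]$. Fix $\delta=M^{-c_0}/24$.

\emph{Proof of part (a).} Write $\tilde\bA=\tilde\bA_j$ in blocks, with index $1$ for $\bB_j$ and index $2$ for $\bX_{j+1}$. Terms involving an empty block are omitted. We have $\frac1{12}\tilde\bA_{22}^{-1}\preceq\bZ_{j+1}\preceq6\tilde\bA_{22}^{-1}$. So $\bigo{\log M}$ Richardson steps give a symmetric $\bY$ with $(1-\delta)\tilde\bA_{22}^{-1}\preceq\bY\preceq\tilde\bA_{22}^{-1}$.

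Let $\hat\bA$ be $\tilde\bA$ with the block $\tilde\bA_{22}$ replaced by $\bY^{-1}$. Since $\mathbf0\preceq\bY^{-1}-\tilde\bA_{22}\preceq2\delta\tilde\bA_{22}\preceq\bI$, we get $\frac12\bA_j\preceq\hat\bA\preceq3\bA_j$. Schur complements preserve the Loewner order, so $\bH=\tilde\bA_{11}-\tilde\bA_{12}\bY\tilde\bA_{21}$ has its spectrum in $[1/2,\,3+18\gamma]$. Block elimination gives
\begin{equation}\label{eq:block}
\hat\bA^{-1}=\begin{pmatrix}\mathbf0&\mathbf0\\\mathbf0&\bY\end{pmatrix}+\bE\bH^{-1}\bE^T,\qquad \bE=\begin{pmatrix}\bI\\-\bY\tilde\bA_{21}\end{pmatrix}.
\end{equation}
Define $\bZ_j$ by replacing $\bH^{-1}$ with $f(\bH)$, where $f$ is the polynomial \eqref{eq:cheb} for that interval. Both terms in \eqref{eq:block} are positive semidefinite, so $\frac12\hat\bA^{-1}\preceq\bZ_j\preceq\frac32\hat\bA^{-1}$. This implies \eqref{eq:Z}. Applying $\bZ_j$ takes $\bigo{\sqrt\gamma}$ products with $\bY$ and $\tilde\bA$.

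\emph{Proof of part (b).} Let $\bar\bA=\bI+\bX_j\bSigma\bX_j^T$ and $\bar\bQ=\bSigma^{-1}+\bX_j^T\bX_j$. They are within a factor $2$ of $\bA_j$ and $\bQ_j$, respectively. With $\bigo{\log M}$ Richardson steps based on $\bZ_j$, we obtain $\bY$ with $(1-\delta)\bar\bA^{-1}\preceq\bY\preceq\bar\bA^{-1}$. Set
\[
\bP_j=\bSigma-\bSigma\bX_j^T\bY\bX_j\bSigma .
\]
With $\bar\bA^{-1}$ in place of $\bY$, this expression equals $\bar\bQ^{-1}$ by the Woodbury identity. Hence
\[
\mathbf0\preceq\bP_j-\bar\bQ^{-1}\preceq\delta\bSigma\preceq\delta\|\bar\bA\|\,\bar\bQ^{-1}\preceq\bar\bQ^{-1}.
\]
So $\frac12\bQ_j^{-1}\preceq\bP_j\preceq4\bQ_j^{-1}$, and \eqref{eq:P} follows from \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The algorithm has $\bigo J$ randomized steps, and each succeeds with high probability given the earlier ones. We work on the event that all succeed. By induction, \eqref{eq:Z} and \eqref{eq:P} hold at every level, and $\bQ(\lambda_0)=\bQ$. It remains to bound the cost.

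\emph{1. Size of the levels.} Let $s=W^{1/3}$ and $h(x)=x+\sqrt{xW}$, and define $\rho_j\ge0$ by $h(\rho_j)=\Gamma/\sqrt{\lambda_j}$. The function $h(x)^2/x$ is increasing. So, for $r>\max(s,\rho_j)$,
\[
\frac{\mu_r}{\lambda_j}\le\frac{h(\rho_j)^2}{h(r)^2}\le\frac{\rho_j}r .
\]
It follows that $d(\lambda_j)\le s+\rho_j(2+\log p)$. Since $d$ is non-increasing and all batches are good, a large enough $C_2$ gives
\begin{equation}\label{eq:size}
n_j\le\Lambda\max(s,\rho_j).
\end{equation}
The matrix $\bX_j$ has at most $Dn_j$ non-zero entries. By Corollary~\ref{cor:restrict}, a product with $\tilde\bA_j$ takes $M^{o(1)}h(n_j)$ operations. Let $t_j$ be the cost of applying $\bZ_j$.

\emph{2. Dense levels.} If $n_j\le\Lambda s$, forming and inverting $\tilde\bA_j$ takes $M^{o(1)}(s\,h(s)+s^3)=M^{o(1)}W$ operations. After that, $t_j=\bigo{\Lambda^2s^2}$. We count the empty level $J$ as dense.

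\emph{3. Recursive levels.} If $n_j>\Lambda s$, then \eqref{eq:size} gives $s<\rho_j$ and $n_j\le\Lambda\rho_j$. Therefore
\begin{equation}\label{eq:balance}
h(n_j)\le\Lambda\Gamma/\sqrt{\lambda_j},\qquad s^2\le h(s)\le\Gamma/\sqrt{\lambda_j}.
\end{equation}
Lemma~\ref{lem:rec}(a) gives $t_j\le C\sqrt\gamma\log M\,\{t_{j+1}+M^{o(1)}h(n_j)\}$ for a constant $C$. In terms of $a_j=\sqrt{\lambda_j}\,t_j$, and since $\gamma$ and $\Lambda$ are $M^{o(1)}$, this reads
\[
a_j\le C\log M\,\big(a_{j+1}+M^{o(1)}\Gamma\big).
\]
If level $j+1$ is dense, the second bound in \eqref{eq:balance} gives $a_{j+1}\le M^{o(1)}\Gamma$. There are at most $J$ recursive levels, and $(C\log M)^J=M^{o(1)}$ by the choice of $\gamma$. Hence $t_j\le a_j\le M^{o(1)}\Gamma$.

\emph{4. Total.} By Lemma~\ref{lem:rec}(b) and $n_j\le JN$, each $\bP_j$ is applied in $(M+\Gamma)M^{o(1)}$ operations. The construction uses $\bigo{J\log M}$ such products, $J+1$ calls to Corollary~\ref{cor:restrict} and at most $J$ dense inversions.
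\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conditioning on a collection $\mathcal F$ of $q$ linear functions subtracts from $\bT^{-1}$ a positive semidefinite matrix of rank at most $q$. The non-zero $\mu_r$ are the non-zero eigenvalues of $\bOmega^{1/2}\bV\bT^{-1}\bV^T\bOmega^{1/2}$. So Weyl's inequality gives, for $r>q$,
\begin{equation}\label{eq:weyl}
(r-q)\mu_r\le\sum_{l>q}\mu_l\le\sum_i\omega_i\Var(\eta_i\mid\mathcal F).
\end{equation}
Take $W=8\max(N,W_0)$. If $r>W^{1/3}$, then $r>2q$, and so $\mu_r\le2RN/r$. Moreover $\mu_r=0$ unless $r\le N\le W$. Thus $\Gamma\le2\sqrt{2RNW}=\bigo{\sqrt R\,M}$. Theorem~\ref{thm:spec} gives the preconditioner, and CG gives (i).

For (ii), let $\bY$ satisfy \eqref{eq:rich} for $\bQ$ with $\delta\le1/2$, and return $\bY(\bm+\bz)$ with $\bz\sim\Nor(\mathbf0,\bQ)$. The output has law $\Nor(\bY\bm,\bY\bQ\bY)$. The eigenvalues of $\bQ^{1/2}\bY\bQ^{1/2}$ lie in $[1-\delta,1]$. The Kullback--Leibler divergence from the target is therefore $\bigo{\delta^2(p+\bm^T\bQ^{-1}\bm)}$. By Pinsker's inequality it suffices to take $\delta$ a small multiple of $\epsilon M^{-c_0/2}$, which requires $\bigo{\log(M/\epsilon)}$ steps.
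\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Give each factor the levels $0,\pm1,\dots,\pm n$, and describe an observation by its three levels. For $g=1,\dots,n$, include $(g,-g,0)$ and $(g,0,-g)$. Write $\bC=\bC_1+\bC_2+\bC_3$, where $\bC_k$ keeps the $k$-th non-zero entry of each row. For each row, include an observation whose $k$-th level is $\pm g$ if that row of $\bC_k$ has the entry $\pm1$ in column $g$, and $0$ if that row is zero. Finally, add a copy of every observation with all levels negated.

Negating levels is a symmetry of $\bQ$. So $\bQ$ preserves the subspace of odd vectors, on which the intercept and the effects of level $0$ vanish. Parametrize this subspace isometrically by $\theta_{k,\pm g}=\pm x_{k,g}/\sqrt2$. Then
\[
\bth^T\bQ\bth=t\sum_{k=1}^3\|\bx_k\|^2+\|\bx_1-\bx_2\|^2+\|\bx_1-\bx_3\|^2+\Big\|\sum_{k=1}^3\bC_k\bx_k\Big\|^2 .
\]
Let $\bx_1^T\bH\bx_1$ be the minimum over $\bx_2$ and $\bx_3$, and let $\bE$ be the embedding of $\bx_1$. Then $\bE^T\bQ^{-1}\bE=\bH^{-1}$.

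Taking $\bx_2=\bx_3=\bx_1$ gives $\bH\preceq3(t\bI+\bC^T\bC)$. Conversely, $\|\bC_k\|\le\sqrt3$, so
\[
\|\bC\bx_1\|\le\Big\|\sum_k\bC_k\bx_k\Big\|+\sqrt3\,\|\bx_1-\bx_2\|+\sqrt3\,\|\bx_1-\bx_3\| .
\]
The Cauchy--Schwarz inequality now gives $t\bI+\bC^T\bC\preceq7\bH$.
\end{proof}

\subsection{Results of Section~\ref{sec:glmm}}

\begin{proof}[Proof of Corollary~\ref{cor:intrinsic}]
Let $K$ be the number of blocks and let $\ell\ge1$ be an integer. In each graph, take a rooted spanning tree. Select the root and the least populated class of depths modulo $\ell$. This selects $q\le K+p/\ell$ coordinates in total, and every vertex is within distance $\ell$ of a selected one.

If $\bth$ vanishes at the selected coordinates, the Cauchy--Schwarz inequality along a path gives $\theta_g^2\le(\ell/t)\,\bth^T\bT\bth$ for every vertex $g$. The same bound is immediate in a block that dominates $t\bI$. The conditional variance of $\eta_i$ given the selected coordinates is the supremum of $(\bv_i^T\bth)^2/\bth^T\bT\bth$ over such $\bth$. It is therefore at most $D^2\ell/t$.

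For $4K<r\le p$, choose $\ell=\lceil4p/r\rceil\le5p/r$, so that $q\le r/2$. Then \eqref{eq:weyl} gives
\[
\mu_r\le10D^2\,\frac\tau t\,\frac{Np}{r^2}.
\]
Here $W_0=0$, so we may take $W=(4K)^3$ in Theorem~\ref{thm:spec}. This gives $\Gamma=\bigo{\sqrt{Np\,\tau/t}}=\bigo{M\sqrt{\tau/t}}$. The rest follows as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exempt}]
Write $\bT=\Diag(\bT_a,\bT')$, let $\bV'$ have rows $(\bv_i')^T$, and let $\mu_r'$ be the eigenvalues of the model without $\ba$. Observations of zero weight play no role and are left out of the matrices below. Define $\bH$ by
\[
\by^T\bH\by=\min_{\ba}\Big\{\ba^T\bT_a\ba+\sum_i\omega_i(a_{g(i)}-y_i)^2\Big\}.
\]
Taking $\ba=\mathbf0$ shows that $\bH\preceq\bOmega$. Changing the sign of $\ba$ shows that the Schur complement of $\bQ$ onto $\bth'$ is $\bQ'=\bT'+(\bV')^T\bH\bV'$.

The quadratic form in braces is of CAR type in $(\ba,\by)$. By (L2), we obtain a CAR-type matrix $\tilde\bH$ with $N\log^{\bigo1}M$ entries and $0.9\bH\preceq\tilde\bH\preceq1.1\bH$. The matrix $\bT'+(\bV')^T\tilde\bH\bV'$ is then an instance of Model~\ref{mdl}, with design rows of the form $\bv_i'-\bv_{i'}'$ or $\bv_i'$. Its eigenvalues are at most $1.1\mu_r'$. Pad it with observations of zero weight so that its size is at least $M$, and apply Theorem~\ref{thm:spec} with $W=8\max(N,W_0)$. As before, $\Gamma=\bigo{\sqrt R\,M}$. We obtain an operator $\bP'$ within absolute constant factors of $(\bQ')^{-1}$.

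The diagonal block $\bQ_{aa}$ is of CAR type. So (L1) and \eqref{eq:rich} give an operator $\bY$, applied in $M^{1+o(1)}$ operations, with $(1-\delta)\bQ_{aa}^{-1}\preceq\bY\preceq\bQ_{aa}^{-1}$ for $\delta=M^{-c_0}/8$. From $a_{g(i)}^2\le2\eta_i^2+2((\bv_i')^T\bth')^2$ we get
\[
\ba^T\bQ_{aa}\ba\le2(1+\mu_1')\,\bth^T\bQ\bth .
\]
Hence the matrix $\hat\bQ$ obtained by replacing $\bQ_{aa}$ with $\bY^{-1}$ satisfies $\bQ\preceq\hat\bQ\preceq2\bQ$. Its Schur complement onto $\bth'$ lies between $\bQ'$ and $2\bQ'$.

Expand $\hat\bQ^{-1}$ as in \eqref{eq:block}, and replace the inverse of that Schur complement by $\bP'$. The result is within absolute constant factors of $\bQ^{-1}$ and is applied in $\sqrt R\,M^{1+o(1)}$ operations. Tasks (i) and (ii) follow as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
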